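\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\UN}{\mathcal{U}_n}
\newcommand{\T}{\mathsf{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\gap}{gap}

\title{JADE-type diagonalization of nearly diagonalizable tensors:\\
a safeguarded and perturbed cyclic Jacobi algorithm\\
approaches the global maximum in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

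\begin{document}
\maketitle

\begin{abstract}
We study the cyclic Jacobi algorithm on the unitary or orthogonal group for the cost functions $\sum_{i,p}w_i|q_i^\HH u_p|^{2d}$, where $d\in\{2,3\}$, the vectors $q_i$ are orthonormal, and the weights are nonnegative with sum at most one. This class contains the noise-free JADE contrast. We make two changes to the algorithm: a shift, applied only when the eigenvalue defining a rotation is nearly double, and a Gaussian error of size $\eta$, which may be arbitrarily small. If $\eta$ is polynomially small in $\varepsilon/n$, then for every starting point and every cyclic ordering the algorithm comes within $\varepsilon$ of the global maximum with probability at least $1-\eta$. The number of sweeps is polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/\eta)$, and does not depend on the weights. Data errors of size $\varepsilon/\mathrm{poly}(n)$ are allowed. Without the random error, the statement is false.
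\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{equation}\label{eq:problem}
\max_{U\in\UN} f(U),\qquad f(U)=\sum_{p=1}^n\gamma(u_p),
\end{equation}
where $\UN$ is the unitary or the orthogonal group, $u_p$ are the columns of $U$, and $\gamma$ is a Hermitian form. Independent component analysis (ICA) leads to problems of this kind, and they have long been solved by cyclic sweeps of Jacobi rotations \cite{CS93,CS96,Comon94,DDV01}. The best known example is JADE \cite{CS93}. When the data are nearly diagonalizable, these algorithms are observed to find the global maximum quickly.

The available theory says much less. Cyclic convergence is classical for one Hermitian matrix \cite{FH60}. For tensors, Li, Usevich and Comon \cite{LUC18} proved convergence to a stationary point for gradient-based and proximal cyclic variants in the real case. Usevich, Li and Comon \cite{ULC20} treated the gradient-based order on the unitary group. They showed that $O(\varepsilon^{-2})$ rotations give a gradient of norm $\varepsilon$, and that convergence is linear near a nondegenerate local maximum. Single-point convergence for $\ell_1$ contrasts was obtained recently in \cite{LCDU26}. These results do not say that the limit is a global maximum, or how long it takes to get close to one. Global convergence in this sense is recorded as open in \cite[\S7]{KCL15}.

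Diagonalizable tensors can be decomposed in polynomial time by other means, such as power iterations with deflation \cite{AGHKT14} or matrix pencils \cite{KS22}. Our question is whether Jacobi sweeps do so. The closest methods are those for perturbed gradient descent near saddle points \cite{GHJY15,JNGKJ21}; see \cite{LHW19} for two blocks and \cite{Lee19} for asymptotic results. In particular, \cite{GHJY15} treats orthogonal tensor decomposition with equal weights and a different objective. Three obstacles prevent a direct application of these methods. A Jacobi rotation is a discontinuous function of the current point. A linearized sweep is a non-normal matrix. Finally, the ratio of the largest curvature to the curvature available for escape is unbounded over our class of problems.

We address the first obstacle by a safeguard on nearly double eigenvalues, and we add a small random error to each rotation. For nearly diagonalizable forms of order $4$ or $6$ with nonnegative weights, our contributions are: (i) a bound on the number of sweeps needed to approach the global maximum, polynomial in $n$ and in the logarithms of the accuracy and of the error size, and uniform in the weights; (ii) a determinantal method for proving escape from saddle points, which applies to non-normal iterations and does not require the update to be Lipschitz continuous; (iii) an example showing that the random error cannot be omitted.

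Section~\ref{sec:background} describes the cost functions and the algorithm, and summarizes the results. Section~\ref{sec:metric} introduces a metric in which the derivatives are bounded independently of the weights. Section~\ref{sec:ascent} constructs ascent directions, and Section~\ref{sec:det} contains the determinantal bound. The main results are proved in Section~\ref{sec:main}.

\section{Background, problem statement, and summary of results}\label{sec:background}

\subsection{Main notation}
Let $\FF$ be $\RR$ or $\CC$, identified with $\RR^\beta$ for $\beta=1$ or $2$. Then $\UN$ denotes the orthogonal or the unitary group, and $n\ge2$. There are $N=n(n-1)/2$ index pairs $e=(p,q)$ with $p<q$, and we put $m=\beta N$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\ee_i$ for the unit vectors. The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

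For a real symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we write
\[
\Gamma=\begin{bmatrix}\Gamma_{11}&\Gamma_{\perp1}^\T\\ \Gamma_{\perp1}&\Gamma_\perp\end{bmatrix},
\qquad \gap\Gamma=\lambda_1(\Gamma)-\lambda_2(\Gamma).
\]
By interlacing, $\gap\Gamma\ge\Gamma_{11}-\lambda_1(\Gamma_\perp)$.

\subsection{Motivation}\label{sec:motivation}
Throughout, $d\in\{2,3\}$ and $\gamma(u)=(u^{\otimes d})^\HH B\,u^{\otimes d}$. Here $B$ is a Hermitian tensor of order $2d$, viewed as an $n^d\times n^d$ matrix. We assume that
\begin{equation}\label{eq:model}
B=\sum_{i=1}^n w_i\,(q_iq_i^\HH)^{\otimes d}+\Delta,\qquad w_i\ge0,
\end{equation}
where $q_1,\dots,q_n$ is an unknown orthonormal basis and $\Delta$ is a small Hermitian error. The cost function for $\Delta=0$ and its distance from the global maximum are
\[
f_0(U)=\sum_{i,p}w_i|q_i^\HH u_p|^{2d},\qquad E(U)=\sum_iw_i-f_0(U)\ge0 .
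\]
Note that $|f-f_0|\le n\|\Delta\|$. The following problems have this form.
\begin{enumerate}
\item[(i)] \emph{JADE} \cite{CS93}, that is, joint diagonalization of the $n^2$ matrix slices of the fourth-order cumulant tensor of a whitened mixture. If the sources have kurtoses $\kappa_i$, of any signs, then $d=2$ and $w_i=\kappa_i^2$. Indeed,
\[
\gamma(u)=\Big\|\sum_i\kappa_i|q_i^\HH u|^2\,q_iq_i^\HH\Big\|^2=\sum_i\kappa_i^2|q_i^\HH u|^4 .
\]
In this case $E$ is the sum of squares of the off-diagonal entries of the rotated slices.
\item[(ii)] \emph{Joint diagonalization of the third-order slices} of the same tensor \cite{DDV01}. Here $d=3$ and $w_i=\kappa_i^2$.
\item[(iii)] \emph{Trace maximization} for a diagonalizable Hermitian tensor of order four with nonnegative diagonal \cite[\S2]{ULC20}. Equal weights give $\ell^4$-norm maximization \cite{Zhai20} and, up to an additive constant, the noise-free version of the second experiment in \cite[\S8]{ULC20}.
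\end{enumerate}

\subsection{Jacobi-type methods}
For $e=(p,q)$ and $y\in\FF$, we write Givens rotations as
\[
G_e(y)=\exp\Omega_e(y),\qquad \Omega_e(y)=\bar y\,\ee_q\ee_p^\T-y\,\ee_p\ee_q^\T .
\]
We associate with $y$ the unit vector $r(y)=\big(\cos2|y|,\,-\sin(2|y|)\,y/|y|\big)\in\RR^{\beta+1}$. It is shown in \cite[\S4]{ULC20} that, for every Hermitian form with $d\le3$, there is a real symmetric matrix $\Gamma=\Gamma_e(U)$ of size $\beta+1$ such that
\begin{equation}\label{eq:Gamma}
h(y):=f(UG_e(y))=r(y)^\T\,\Gamma\,r(y).
\end{equation}
We have absorbed the additive constant of \cite{ULC20} into $\Gamma$; the real case follows by restriction. Up to sign, every unit vector equals $r(y)$ for some $|y|\le\pi/4$. Hence $\Gamma$ is unique, and two restrictions $h,h'$ satisfy
\begin{equation}\label{eq:Gammanorm}
\|\Gamma-\Gamma'\|_2=\max_{|y|\le\pi/4}|h(y)-h'(y)| .
\end{equation}
Expanding \eqref{eq:Gamma} at zero gives
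\begin{equation}\label{eq:taylor}
\nabla h(0)=-4\Gamma_{\perp1},\qquad -\nabla^2h(0)=8(\Gamma_{11}I-\Gamma_\perp).
\end{equation}
The Jacobi rotation is obtained from a leading eigenvector of $\Gamma$. A \emph{sweep} visits each of the $N$ pairs once, in an arbitrary but fixed order.

\subsection{The algorithm and an overview of results}
The Jacobi rotation is ill-conditioned when $\gap\Gamma$ is small. This is the case that the regularity conditions of \cite[\S7]{ULC20} exclude. In this case only, we use a proximal shift in the spirit of \cite{LUC18}.

\begin{algorithm}[Safeguarded and perturbed cyclic Jacobi]\label{alg}\ \\
\textbf{Input:} a form $\gamma$, a point $U\in\UN$, and parameters $\alpha\in(0,1]$, $\varepsilon\in(0,\frac12]$, $\eta\ge0$, $S\in\mathbb N$.\\
\textbf{For} each stage $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, set $\tau=2^{-j}\alpha$ and perform $S$ sweeps. At a pair $e$:
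\begin{enumerate}
\item Compute $\Gamma=\Gamma_e(U)$ and $\sigma=\max\{2\tau-\gap\Gamma,\,0\}$.
\item Draw a new independent vector $\xi\sim\mathcal N(0,\eta^2I_\beta)$, and put
$\widetilde\Gamma=\Gamma+\begin{bmatrix}\sigma&\xi^\T\\ \xi&0\end{bmatrix}$.
\item Find $|y|\le\pi/4$ such that $r(y)$ is a leading eigenvector of $\widetilde\Gamma$. Ties are broken by any measurable rule.
\item Replace $U$ with $UG_e(y)$.
\end{enumerate}
\end{algorithm}

If $\gap\Gamma\ge2\tau$, a step is the usual Jacobi rotation, computed with an error of size $\eta$ in the entries $\Gamma_{\perp1}$. There is no deflation and no restart. Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main}: suppose that $\sum_iw_i\le1$, $\|\Delta\|\le\varepsilon n^{-C_0}$ and $0<\eta\le(\alpha\varepsilon/n)^{C_1}$, where $C_0,C_1$ are absolute constants. With $S=\lceil(n/\alpha)^{C_0}\log^6(1/\eta)\rceil$, the output satisfies $E(U)\le\varepsilon$ with probability at least $1-\eta$, for every starting point.
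\item Corollary~\ref{cor:jade}: this version of JADE recovers all non-Gaussian sources from sufficiently accurate cumulants. The number of sweeps depends only polylogarithmically on the smallest kurtosis.
\item Proposition~\ref{prop:sharp}: for $\eta=0$ the algorithm can remain forever at a point with $E(U)>9/10$. For $\eta>0$ it can need $c\log(1/\eta)$ rotations to leave such a point.
\end{itemize}
Multiplying $U$ on the left by a fixed unitary matrix, we assume from now on that $q_i=\ee_i$. The rows of $U$ then correspond to the components.

\section{Derivatives in a weighted metric}\label{sec:metric}
In each stage we will rescale the problem so that $E$ is of order one. For this reason, no upper bound on the weights is assumed in Sections~\ref{sec:metric} and~\ref{sec:ascent}. We do assume that $n\|\Delta\|\le1$.

\subsection{Heavy components}
Put $t_i=1-\max_p|U_{ip}|^2$. Since the rows have unit norm,
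\begin{equation}\label{eq:t}
t_i\le1-\sum_p|U_{ip}|^{2d}\le3t_i,\qquad\text{and so}\qquad\sum_iw_it_i\le E(U).
\end{equation}

\begin{definition}
An index $i$ is \emph{heavy} if $w_i>100$, and \emph{light} otherwise. A pair is heavy if it contains a heavy index, and light otherwise. Put
\[
s_i=\max\{1,\sqrt{w_i}/10\},\qquad s_e=\max\{s_p,s_q\}\quad\text{for }e=(p,q).
\]
The matrix $U$ is \emph{adapted} if $E(U)\le3$ and $|U_{ii}|^2\ge0.97$ for every heavy $i$.
\end{definition}

If $E(U)\le3$, then each heavy row has $t_i<0.03$. The largest entries of different heavy rows therefore lie in different columns. Thus $U$ becomes adapted after the components are renumbered.

For a pair $e=(p,q)$, define
\[
z_i=(z_{i1},z_i^\perp)=\big(|U_{ip}|^2-|U_{iq}|^2,\;-2\,\overline{U_{ip}}\,U_{iq}\big)\in\RR^{\beta+1}.
\]
Then $\|z_i\|=|U_{ip}|^2+|U_{iq}|^2$. After the rotation $G_e(y)$, the squared moduli of these two entries are $(\|z_i\|\pm r(y)^\T z_i)/2$. Hence, up to a multiple of the identity, the matrix \eqref{eq:Gamma} for $f_0$ is
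\begin{equation}\label{eq:Gamma0}
\Gamma^0=c_d\sum_iw_i\|z_i\|^{d-2}z_iz_i^\T,\qquad c_2=\tfrac12,\quad c_3=\tfrac34 .
\end{equation}
Exchanging the roles of $p$ and $q$ only changes signs of coordinates of the $z_i$.

\begin{lemma}\label{lem:heavygap}
If $U$ is adapted and $e$ is heavy, then $\Gamma=\Gamma_e(U)$ satisfies
$\gap\Gamma\ge\Gamma_{11}-\lambda_1(\Gamma_\perp)\ge30s_e^2$.
\end{lemma}
\begin{proof}
Let $p$ be the index of $e$ with the larger weight. Row $p$ alone gives $\Gamma^0_{11}\ge\frac12(0.94)^2w_p\ge44s_e^2$. Since $|U_{ip}U_{iq}|^2\le t_i$, the trace of $\Gamma^0_\perp$ is at most $3\sum_iw_it_i\le9$. By \eqref{eq:Gammanorm}, the error $\Delta$ changes $\Gamma$ by at most $1$ in spectral norm.
\end{proof}

\subsection{Uniform bounds for the derivatives}
For $x=(x_e)\in\RR^m$, let $F(x)=f\big(U\exp\sum_e\Omega_e(x_e/s_e)\big)$. We put
\[
g=\nabla F(0),\qquad H=-\nabla^2F(0),
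\]
and denote the blocks by $g_e$ and $H_{ee'}$. The corresponding objects for $f_0$ are $g^0$ and $H^0$. For any sequence of pairs $e_1,e_2,\dots$ and any $x_l\in\FF$, let
\begin{equation}\label{eq:Phi}
V_k(x)=U\,G_{e_1}(x_1/s_{e_1})\cdots G_{e_k}(x_k/s_{e_k}),\qquad\Phi_k(x)=f(V_k(x)),\qquad\|x\|_1=\sum_l|x_l| .
\end{equation}
We write $\partial_l$ for the derivative with respect to $x_l$.

\begin{lemma}\label{lem:smooth}
Let $U$ be adapted.
\begin{enumerate}
\item[(i)] On the set $\|x\|_1\le1$, the derivatives of $\Phi_k$ of orders $1,2,3$ are bounded by $Cn$, as multilinear forms with respect to $\|\cdot\|_1$. The same holds with $f_0$ in place of $f$. For $f-f_0$, the bound is $Cn\|\Delta\|$.
\item[(ii)] For $l\le k$ we have $\|\partial_l\partial_k\Phi_k(0)+H_{e_ke_l}\|\le C\max_e|g_e|$.
\item[(iii)] We have $\|H_{ee'}\|\le Cn$ and $\|g-g^0\|+\|H-H^0\|_2\le Cn^3\|\Delta\|$.
\end{enumerate}
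\end{lemma}
\begin{proof}
(i) Suppose that $A_l(x_l)$ is real-linear in $x_l$ and $\|A_l(x_l)\|_2\le|x_l|$. Then every derivative of the product $\prod_l\exp A_l(x_l)$ is bounded by $\exp\|x\|_1$ with respect to $\|\cdot\|_1$. Since $s_e\ge1$, this bounds the contribution of each light row by $C$, and that of $\Delta$ by $Cn\|\Delta\|$.

Let $i$ be heavy, and let $b^\T$ be row $i$ of $V_k(x)$. Let $D$ be the diagonal matrix with $D_{ii}=1$ and all other diagonal entries equal to $s_i$. Then
\[
\hat b^\T:=b^\T D=(\ee_i^\T UD)\prod_l\exp\big(D^{-1}\Omega_{e_l}(x_l/s_{e_l})D\big).
\]
The first factor has squared norm at most $1+s_i^2t_i\le2$. Each exponent has spectral norm at most $|x_l|$, because $s_{e_l}\ge s_i$ whenever $i\in e_l$. So $\hat b$ and its derivatives are bounded by $C$. Since $\|b\|=1$, row $i$ contributes to $E$ the amount
\[
100s_i^2\Big[1-\Big(1-s_i^{-2}\sum_{q\ne i}|\hat b_q|^2\Big)^d-s_i^{-2d}\sum_{q\ne i}|\hat b_q|^{2d}\Big].
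\]
After expansion, no positive power of $s_i$ remains. The derivatives of this contribution are therefore bounded by $C$. We now sum over the rows.

(ii) For $l=k$, the left-hand side is zero. Let $l<k$, and put $\Omega=\Omega_{e_l}(x_l/s_{e_l})$ and $\Omega'=\Omega_{e_k}(x_k/s_{e_k})$. By the Baker--Campbell--Hausdorff formula, the bilinear form to be estimated is one half of the derivative of $f$ along $U[\Omega,\Omega']$. For disjoint pairs, the commutator is zero. For equal pairs it is diagonal, and $f$ does not depend on the phases of the columns. Otherwise it equals $\Omega_e(y)$, where $e$ is the symmetric difference of the two pairs and
\[
|y|=|x_l||x_k|/(s_{e_l}s_{e_k})\le|x_l||x_k|/s_e .
\]

(iii) The commutator terms cancel when the two orders of $e,e'$ are averaged. Thus $-H_{ee'}$ is an average of two second derivatives bounded in (i). The same applies to $H-H^0$, and there are $N\le n^2$ blocks in each block row.
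\end{proof}

\section{Ascent directions}\label{sec:ascent}
In this section we show that, whenever $E$ is of order one, $f_0$ has an ascent direction of first or second order. Its strength in the weighted metric does not depend on the weights.

\subsection{Rotating a column towards a component}
The rotation used below acts in the plane spanned by a component and a column. It is not a Givens rotation, and it appears only in the analysis.

\begin{lemma}\label{lem:direction}
Let $a=|U_{ip}|$ be the largest modulus in row $i$, and put
\[
\mu=w_ia^{2d-2},\qquad P=\sum_{j\ne i}w_j|U_{jp}|^{2d}+w_i\sum_{q\ne p}|U_{iq}|^{2d}.
\]
There is a skew-Hermitian matrix $\Omega$ with zero diagonal, supported on row and column $p$, such that $|\Omega_{pq}|=|U_{iq}|$ for $q\ne p$ and the function $\phi(\theta)=f_0(U\exp(\theta\Omega))$ satisfies
\begin{equation}\label{eq:ode}
\phi''(0)+a\,\phi'(0)\ge2d\Big[(2d-1)\mu t_i^2-\big(1-(2d-1)a^2\big)P\Big].
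\end{equation}
\end{lemma}
\begin{proof}
Multiplying row $i$ by a scalar of modulus one does not change $f_0$, so we may assume that $U_{ip}=a$. Let $b^\T$ be row $i$, and take $\Omega=\bar b\,\ee_p^\T-\ee_pb^\T$. Since $U\bar b=\ee_i$, the velocity $X=U\Omega$ and the acceleration $Y=U\Omega^2$ satisfy
\[
X=\ee_i\ee_p^\T-u_pb^\T,\qquad Y+aX=2a\,\ee_i\ee_p^\T-\ee_ib^\T-u_p\ee_p^\T .
\]
With Euclidean derivatives of $f_0$, we have
\[
\phi''(0)+a\phi'(0)=\mathrm D^2f_0(U)[X,X]+\mathrm Df_0(U)[Y+aX].
\]
Each term $w_j|U_{jq}|^{2d}$ is homogeneous of degree $2d$, so the last summand equals $-2dP$. Next, $X_{ip}=1-a^2=t_i$. On the remaining entries of row $i$ and column $p$, we have $X=-aU$. These entries together contribute $2d(2d-1)(\mu t_i^2+a^2P)$ to the first summand. All other entries contribute nonnegative amounts, by convexity.
\end{proof}

\subsection{Very heavy components}
The right-hand side of \eqref{eq:ode} is too small to control rows of very large weight. For these rows we use the gradient.

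\begin{lemma}\label{lem:veryheavy}
If $U$ is adapted and $p$ is heavy, then $w_pt_p\le C(\|g^0\|^2+n/w_p)$.
\end{lemma}
\begin{proof}
Let $q\ne p$, and let $e$ be the pair formed by $p$ and $q$. By \eqref{eq:taylor} and \eqref{eq:Gamma0},
\[
\Big|\sum_ja_jz_j^\perp\Big|=\tfrac14s_e|g^0_e|,\qquad\text{where }a_j=c_dw_j\|z_j\|^{d-2}z_{j1}.
\]
Here $a_p\ge0.4w_p$. If $q$ is heavy, then $-w_q\le a_q\le-0.4w_q$. Every other $j$ has $|a_j|\le100$, because either $j$ is light or $w_j\|z_j\|\le w_jt_j\le3$. Also $\sum_j|z_j^\perp|\le2$.

If $q$ is light, we obtain $0.4w_p|z_p^\perp|\le s_e|g_e^0|+200$.

If $q$ is heavy, we use the orthogonality of the two columns, that is, $\sum_jz_j^\perp=0$. Subtracting $a_q$ times this sum gives
\[
0.4(w_p+w_q)|z_p^\perp|\le s_e|g^0_e|+200+w_q\sum_{j\ne p,q}|z_j^\perp| .
\]
The last sum is at most $2\sqrt{t_pt_q}\le6/\sqrt{w_pw_q}$.

In both cases, $|U_{pq}|\le|z_p^\perp|\le C(|g^0_e|/\sqrt{w_p}+1/w_p)$. It remains to square and sum over $q$.
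\end{proof}

\begin{proposition}\label{prop:saddle}
There is an absolute constant $c_0\in(0,1)$ with the following property. Put $\lambda=c_0n^{-22}$. If $U$ is adapted, $\frac14\le E(U)\le2$ and $\|g^0\|\le\lambda$, then $H^0$ has an eigenvalue smaller than $-\lambda$.
\end{proposition}
\begin{proof}
Put $\delta=n^{-5}/64$ and $W=C'n/\delta$, where $C'\ge100$ is a large absolute constant, and let $\lambda=\delta^2/(4W^2)$. Suppose that $H^0\succeq-\lambda I$.

We first bound the left-hand side of \eqref{eq:ode} for a row with $w_i\le W$. In the weighted coordinates, $\Omega$ corresponds to a vector $x$ with
\[
\|x\|^2\le s_p^2+\sum_{q\ne p}s_q^2|U_{iq}|^2 .
\]
If $p=i$ or $p$ is light, then $s_p^2\le W$. Otherwise $1/n\le|U_{ip}|^2\le t_p\le2/w_p$, and again $s_p^2\le W$. A heavy index $q\ne p$ differs from $i$, so $s_q^2|U_{iq}|^2\le s_q^2t_q\le1$. Thus $\|x\|^2\le2W$, and
\begin{equation}\label{eq:upper}
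\phi''(0)+a\phi'(0)\le\lambda(\|x\|^2+\|x\|)\le4\lambda W=\delta^2/W .
\end{equation}

Call a row \emph{aligned} if $t_i\le\frac12$. We claim that every aligned row has $w_it_i\le\delta$. For $w_i>W$, this follows from Lemma~\ref{lem:veryheavy} if $C'$ is large. For $w_i\le W$, we use $a^2\ge\frac12$. The right-hand side of \eqref{eq:ode} is then at least $6w_it_i^2$, and \eqref{eq:upper} gives $(w_it_i)^2\le\delta^2/6$.

By \eqref{eq:t}, the aligned rows contribute at most $3n\delta\le\frac18$ to $E$. Hence some nonaligned row has weight at least $1/(8n)$. Choose $(i,p)$ to maximize $\mu=w_i|U_{ip}|^{2d-2}$ over all entries of nonaligned rows. Then $U_{ip}$ is a largest entry of its row, $\mu\ge1/(8n^3)$, and $w_i\le2/t_i\le4$.

We now estimate $P$. By the choice of $(i,p)$, the nonaligned rows, including row $i$, contribute at most $2\mu t_i$. Let $j$ be aligned. If $U_{jp}$ is not a largest entry of row $j$, then $|U_{jp}|^2\le t_j$. If it is, then $t_j\ge|U_{ip}|^2\ge1/n$. In both cases $w_j|U_{jp}|^{2d}\le nw_jt_j\le n\delta$. So $P\le2\mu t_i+n^2\delta$.

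Since $1-(2d-1)a^2\le t_i$, the right-hand side of \eqref{eq:ode} is at least
\[
2d(\mu t_i^2-n^2\delta)\ge4\Big(\frac1{32n^3}-\frac1{64n^3}\Big)=\frac1{16n^3}.
\]
This contradicts \eqref{eq:upper}.
\end{proof}

\section{A determinantal bound for Gauss--Seidel iterations}\label{sec:det}
Near a stationary point, a sweep is close to a block Gauss--Seidel step with iteration matrix $J=I-M^{-1}H$. Since $J$ is not normal, nonlinear terms may interfere with the growth of an individual unstable eigenvector. We therefore estimate the volume of the set of error sequences for which the iterates stay close to the point. The relevant quantity is the product of the unstable eigenvalues, as in the data-rate theorems of control theory \cite{NE04}.

In this section, $H$ and $M$ are arbitrary invertible real $m\times m$ matrices. We assume that $H$ is symmetric and has an eigenvalue at most $-\lambda<0$, and that
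\begin{equation}\label{eq:splitting}
M+M^\T-H\succeq2\alpha I,\qquad\|M\|_2\le K,\qquad0<\alpha\le K .
\end{equation}

\subsection{The spectrum of the iteration matrix}
The next lemma is a quantitative form of the classical argument of Stein and Ostrowski \cite{Ost54,Stein52}.

\begin{lemma}\label{lem:spectrum}
For every $T\ge1$,
\[
\Big|\det\sum_{j=0}^{T-1}J^j\Big|\ge\Big(\frac{\alpha}{2K}\Big)^m\Big(1+\frac{2\alpha\lambda}{K^2}\Big)^{(T-1)/2}.
\]
\end{lemma}
\begin{proof}
Direct multiplication gives
\begin{equation}\label{eq:stein}
H-J^\T HJ=R:=HM^{-\T}(M+M^\T-H)M^{-1}H\succeq\frac{2\alpha}{K^2}H^2\succ0 .
\end{equation}
Let $Jx=zx$ with $x\in\CC^m$ and $\|x\|=1$. Then $Hx=(1-z)Mx$, and $z\ne1$ because $H$ is invertible. By \eqref{eq:stein},
\[
2\alpha|1-z|^2\le x^\HH Rx=(1-|z|^2)\,x^\HH Hx\le\big|1-|z|^2\big|\,K|1-z| .
\]
For $|z|\le3$, this gives $\big|1-|z|\big|\ge\frac{\alpha}{2K}|1-z|$. For $|z|>3$, the same inequality holds because $(|z|-1)/(|z|+1)\ge\frac12$. In particular $|z|\ne1$, and
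\begin{equation}\label{eq:geom}
\Big|\sum_{j<T}z^j\Big|\ge\frac{\big|1-|z|^T\big|}{|1-z|}\ge\frac{\alpha}{2K}\max\{1,|z|\}^{T-1}.
\end{equation}

Split $\RR^m=W_s\oplus W_u$ into the $J$-invariant subspaces corresponding to $|z|<1$ and $|z|>1$. Summing \eqref{eq:stein} along forward orbits shows that $H$ is positive definite on $W_s$. Summing along backward orbits shows that it is negative definite on $W_u$. Hence the orthogonal projection of $W_u$ onto the negative eigenspace of $H$ is bijective.

Let $v$ be a unit eigenvector of $H$ with eigenvalue $-\lambda'\le-\lambda$, and let $x\in W_u$ project to $v$. Then
\[
0<-x^\T Hx\le\lambda',\qquad x^\T Rx\ge2\alpha\lambda'^2/K^2 .
\]
Let $Q_u$ and $R_u$ be the positive definite forms $-H$ and $R$ restricted to $W_u$. By \eqref{eq:stein}, $J|_{W_u}$ pulls $Q_u$ back to $Q_u+R_u$. Therefore
\[
\prod_{|z|>1}|z|^2=\det(I+Q_u^{-1}R_u)\ge1+\frac{x^\T Rx}{-x^\T Hx}\ge1+\frac{2\alpha\lambda}{K^2}.
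\]
Multiplying \eqref{eq:geom} over all eigenvalues completes the proof.
\end{proof}

\subsection{The probability of confinement}
Let $A$ be the $T\times T$ block matrix with $M$ on the diagonal, $H$ in every position below it, and zeros above it. In the application, $A$ approximates the map that recovers the errors from the rotation angles.

\begin{proposition}\label{prop:det}
Let $\mathcal B$ be a convex compact subset of the unit ball of $\RR^{mT}$ with nonempty interior. Let $\Xi:\mathcal B\to\RR^{mT}$ be such that
\begin{enumerate}
\item[(a)] $x\mapsto\Xi(x)-Ax$ is Lipschitz with constant $\alpha/(2mT)$;
\item[(b)] $|\det\mathrm D\Xi|\le|\det A|$ almost everywhere.
\end{enumerate}
Let $\zeta\in\RR^{mT}$ consist of $T$ independent, identically distributed Gaussian vectors with covariance at least $\eta^2I_m$. Then
\[
\mathbb P\big(\zeta\in\Xi(\mathcal B)\big)\le2\Big(\frac{2TK^2}{\alpha\eta}\Big)^m\Big(1+\frac{2\alpha\lambda}{K^2}\Big)^{-(T-1)/2}.
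\]
\end{proposition}
\begin{proof}
Write $x=(x^1,\dots,x^T)$ with $x^j\in\RR^m$, and let $Z=\{x:\sum_jx^j=0\}$. Let $\Pi$ be the orthogonal projection onto $Z$, and put $A_Z=\Pi A|_Z$. We have
\[
2x^\T Ax=\sum_j(x^j)^\T(M+M^\T-H)x^j+\Big(\sum_jx^j\Big)^\T H\Big(\sum_jx^j\Big).
\]
So $x^\T Ax\ge\alpha\|x\|^2$ on $Z$, and all singular values of $A_Z$ are at least $\alpha$. By (a), the map $\Pi\Xi$ is injective on every slice $(v+Z)\cap\mathcal B$ with $v\in Z^\perp$. Its Jacobian on the slice is almost everywhere at least
\[
\Big(1-\frac1{2mT}\Big)^{mT}|\det A_Z|\ge\tfrac12|\det A_Z| .
\]

The projections of $\zeta$ onto $Z$ and $Z^\perp$ are independent. Denote their densities by $p_Z$ and $p_\perp$; then $p_\perp\le(2\pi\eta^2)^{-m/2}$. We apply the area formula for Lipschitz maps \cite[Ch.~3]{EG92}, first to $\Xi$ and then to $\Pi\Xi$ on each slice. The relevant $v$ lie in the unit ball of $Z^\perp$, whose volume is at most $2^m$. Using (b), we get
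\[
\mathbb P\big(\zeta\in\Xi(\mathcal B)\big)\le\frac{|\det A|}{(2\pi\eta^2)^{m/2}}\int_{\mathcal B}p_Z(\Pi\Xi(x))\,dx\le\frac2{\eta^m}\,\frac{|\det A|}{|\det A_Z|}.
\]

By the identity for complementary minors, $\det A_Z/\det A$ is the determinant of the compression of $A^{-1}$ to $Z^\perp=\{(v,\dots,v)\}$. If $Ax=(v,\dots,v)$, then the partial sums $X_j=x^1+\dots+x^j$ satisfy $X_j=JX_{j-1}+M^{-1}v$, with $X_0=0$. The compression is therefore
\[
\frac1T\sum_{j<T}J^jM^{-1}.
\]
The result follows from Lemma~\ref{lem:spectrum} and $|\det M|\le K^m$.
\end{proof}

\section{Convergence results}\label{sec:main}

\subsection{Preliminary lemmas: ascent and escape}
As in \cite{JNGKJ21}, we show that the iterates cannot move far without increasing the cost, and that they are unlikely to stay in place.

\begin{lemma}\label{lem:ascent}
Every step of Algorithm~\ref{alg} satisfies
\[
f(UG_e(y))-f(U)\ge\max\{\gap\Gamma,\sigma\}\,|y|^2-3|\xi|,\qquad\max\{\gap\Gamma,\sigma\}\ge\tau .
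\]
\end{lemma}
\begin{proof}
The second inequality holds because $\gap\Gamma+\sigma\ge2\tau$. Put
\[
\chi(y)=\sin^22|y|,\qquad\psi(y)=\sin(4|y|)\,y/|y| .
\]
Then
\begin{equation}\label{eq:perturbed}
r(y)^\T\widetilde\Gamma\,r(y)-\widetilde\Gamma_{11}=h(y)-h(0)-\sigma\chi(y)-\xi^\T\psi(y).
\end{equation}
Since $r(y)$ is a leading eigenvector, the left-hand side is at least $\chi(y)\gap\widetilde\Gamma$. By Weyl's inequalities,
\begin{equation}\label{eq:weyl}
\gap(\Gamma+\sigma\ee_1\ee_1^\T)\ge\max\{\gap\Gamma-\sigma,0\},
\end{equation}
and $\xi$ changes the gap by at most $2|\xi|$. Finally, $|\psi(y)|\le1$, and $|y|^2\le\chi(y)\le1$ for $|y|\le\pi/4$.
\end{proof}

We now fix the following hypotheses, with $\ell=\log(1/\eta)$:
\begin{equation}\label{eq:hyp}
\sum_iw_i\le1,\qquad\|\Delta\|\le\varepsilon n^{-C_0},\qquad0<\eta\le(\alpha\varepsilon/n)^{C_1},\qquad S=\lceil(n/\alpha)^{C_0}\ell^6\rceil .
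\end{equation}
We also put
\begin{equation}\label{eq:Trho}
T=\lceil C_2n^{30}\ell/\alpha\rceil,\qquad\rho=\frac{c_2'\,\alpha}{n^5T^2}.
\end{equation}
The absolute constants are chosen in the order $C_2,c_2',C_0,C_1$, with $c_2'$ small and the others large.

In stage $j$ we multiply $\gamma$, $\tau$ and all errors $\xi$ by $2^j<1/\varepsilon$. This does not change the iterates. In the \emph{rescaled stage}, $\tau=\alpha$ and $\|\Delta\|\le n^{-C_0}$. Since $s_e\le2^j$, each coordinate of $\xi/s_e$ has standard deviation at least $\eta$.

\begin{lemma}\label{lem:escape}
Assume \eqref{eq:hyp}. Consider $T$ consecutive sweeps of a rescaled stage, starting at an adapted point $U$ with $\frac14\le E(U)\le2$. Denote their pairs, angles and errors by $e_k,y_k,\xi_k$, for $1\le k\le NT$. Conditionally on the past, the event
\begin{equation}\label{eq:idle}
\sum_ks_{e_k}|y_k|\le\rho\quad\text{and}\quad\max_k|\xi_k|\le\rho
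\end{equation}
has probability at most $\eta^2$.
\end{lemma}
\begin{proof}
We may assume that at least one trajectory satisfies \eqref{eq:idle}. We use the variables $x_k=s_{e_k}y_k$, the notation \eqref{eq:Phi}, and the set $\mathcal B=\{x\in\RR^{mT}:\|x\|_1\le\rho\}$.

\emph{Step 1: the errors as a function of the angles.}
Let $x\in\mathcal B$. Lemma~\ref{lem:smooth} gives $E(V_k(x))\le3$, and $\|V_k(x)-U\|_2\le\rho$. Hence $V_k(x)$ is adapted. Let $\sigma_k(x)$ be the shift for the pair $e_k$ at $V_{k-1}(x)$, and let $\sigma_e$ be the shift for the pair $e$ at $U$.

For heavy pairs, these shifts vanish by Lemma~\ref{lem:heavygap}. For light pairs, $s_e=1$ and $\rho+\pi/4\le1$. By \eqref{eq:Gammanorm} and Lemma~\ref{lem:smooth}, the matrix $\Gamma_{e_k}(V_{k-1}(x))$ is then within $Cn$ of $f(U)I$, and it is $Cn$-Lipschitz with respect to $\|x\|_1$. The same Lipschitz bound holds for $\sigma_k(x)$.

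The angle $y_k$ maximizes \eqref{eq:perturbed} over $\FF$, so the gradient of \eqref{eq:perturbed} vanishes at $y_k$. On the event \eqref{eq:idle}, this equation reads
\begin{equation}\label{eq:Xi}
\zeta_k:=-\frac{4\xi_k}{s_{e_k}}=\Xi_k(x):=4\,\mathrm D\psi(x_k/s_{e_k})^{-\T}\big[-\partial_k\Phi_k(x)+\sigma_k(x)\nabla\chi(x_k)\big].
\end{equation}
Thus \eqref{eq:idle} implies $\zeta\in\Xi(\mathcal B)$. The map $\Xi$ is Lipschitz, and $\Xi_k$ depends only on $x_1,\dots,x_k$.

\emph{Step 2: linearization.}
The functions $\psi$ and $\chi$ are smooth, with $\mathrm D\psi(y)=4I+O(|y|^2)$ and $\nabla\chi(y)=8y+O(|y|^3)$. Apply \eqref{eq:Xi} to the first sweep of a trajectory satisfying \eqref{eq:idle}. It gives $|\partial_k\Phi_k(x)|\le C\rho$, and Lemma~\ref{lem:smooth}(i) then gives
\begin{equation}\label{eq:smallgrad}
\max_e|g_e|\le Cn\rho .
\end{equation}
Put $D_e=H_{ee}+8\sigma_eI$. We differentiate \eqref{eq:Xi} and use Lemma~\ref{lem:smooth}(i),(ii) together with \eqref{eq:smallgrad}. For some $\omega=Cn\rho$ and almost every $x\in\mathcal B$, we obtain
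\begin{equation}\label{eq:lin}
\|\partial_k\Xi_k-D_{e_k}\|_2\le\omega,\qquad\|\partial_l\Xi_k-H_{e_ke_l}\|_2\le\omega\quad(l<k).
\end{equation}

\emph{Step 3: the diagonal blocks.}
After increasing the constant in $\omega$, we have
\begin{equation}\label{eq:blocks}
D_e\succeq-\omega I,\qquad D_e+8\sigma_eI\succeq(8\alpha-\omega)I .
\end{equation}
For heavy $e$, this follows from \eqref{eq:taylor} and Lemma~\ref{lem:heavygap}. For light $e$, put $\Gamma'=\Gamma_e(U)+\sigma_e\ee_1\ee_1^\T$, so that $D_e=8(\Gamma'_{11}I-\Gamma'_\perp)$. Consider a visit to $e$ on a trajectory satisfying \eqref{eq:idle}. By Step 1, its matrix $\widetilde\Gamma$ is within $Cn\rho$ of $\Gamma'$ and within $Cn$ of $f(U)I$. Its leading eigenvector is within $2\rho$ of $\ee_1$. Rotating this eigenvector to $\ee_1$ makes $\widetilde\Gamma$ block diagonal and changes it by at most $Cn\rho$. Therefore
\[
\Gamma'_{11}-\lambda_1(\Gamma'_\perp)\ge\gap\Gamma'-Cn\rho .
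\]
Now \eqref{eq:blocks} follows from \eqref{eq:weyl} and $\max\{\gap\Gamma_e(U),\sigma_e\}\ge\alpha$.

\emph{Step 4: the determinantal bound.}
Choose $\omega'\in[3\omega,4\omega]$ such that $H'=H+\omega'I$ is invertible. Order the blocks as in the sweep. Let $M$ be block lower triangular, with blocks $H_{ee'}$ below the diagonal and $D_e+\omega'I\succ0$ on it. The matrix $M+M^\T-H'$ is block diagonal, with blocks $D_e+(8\sigma_e+\omega')I$. By \eqref{eq:blocks} and Lemma~\ref{lem:smooth}(iii), the pair $H',M$ satisfies \eqref{eq:splitting} with $K=Cn^3$.

Let $\lambda$ be as in Proposition~\ref{prop:saddle}. By \eqref{eq:smallgrad} and Lemma~\ref{lem:smooth}(iii), we have $\|g^0\|\le\lambda$ and $\|H'-H^0\|_2\le\lambda/2$, provided that $c_2'$ is small and $C_0$ is large. So $H'$ has an eigenvalue at most $-\lambda/2$.

Build $A$ from $H'$ and $M$. By \eqref{eq:lin}, $\|\mathrm D\Xi-A\|_2\le5\omega NT\le\alpha/(2mT)$ for small $c_2'$. This is condition (a) of Proposition~\ref{prop:det}. By \eqref{eq:lin} and \eqref{eq:blocks}, the singular values of $\partial_k\Xi_k$ can be matched with the eigenvalues of $D_{e_k}$ so that each exceeds its partner by at most $3\omega$. Since $\mathrm D\Xi$ is block triangular,
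\[
|\det\mathrm D\Xi|\le\prod_k\det(D_{e_k}+\omega'I)=\det A .
\]
This is condition (b). For large $C_1$ we have $2TK^2/\alpha\le1/\eta$. Hence the probability of \eqref{eq:idle} is at most
\[
2\eta^{-2m}\big(1+\alpha\lambda/K^2\big)^{-(T-1)/2}.
\]
Since $mK^2/\lambda\le Cn^{30}$, this is at most $\eta^2$ for large $C_2$.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Let $\FF\in\{\RR,\CC\}$ and $d\in\{2,3\}$, and let $f$ be given by \eqref{eq:problem} and \eqref{eq:model}. Let $\alpha\in(0,1]$ and $\varepsilon\in(0,\frac12]$, and assume \eqref{eq:hyp}. Then, for every starting point and every cyclic ordering, the output of Algorithm~\ref{alg} satisfies
\[
E(U)\le\varepsilon
\]
with probability at least $1-\eta$. On this event $\max f-f(U)\le2\varepsilon$, and for every $i$ with $w_i>0$ there is a column $u_p$ with $|q_i^\HH u_p|^2\ge1-\varepsilon/w_i$. The total number of sweeps is $S\lceil\log_2(1/\varepsilon)\rceil$.
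\end{theorem}
\begin{proof}
Put $T'=\lceil4NT/(\alpha\rho^2)\rceil$. By \eqref{eq:Trho},
\begin{equation}\label{eq:count}
T'T\le Cn^{192}\ell^6/\alpha^9\le S
\end{equation}
for large $C_0$. We divide the first $T'T$ sweeps of each stage into $T'$ windows of $T$ sweeps. For large $C_1$, the whole run has at most $\eta^{-1/2}$ steps, and $\bar\xi=\sqrt\eta/\varepsilon$ satisfies
\[
\bar\xi\le\rho,\qquad3NS\bar\xi\le\tfrac1{16}.
\]

Before rescaling, an error exceeds $\sqrt\eta$ in norm with probability at most $\exp(-1/(2\eta))\le\eta^2$. By Lemma~\ref{lem:escape} and a union bound, the following two statements hold with probability at least $1-2\eta^{3/2}\ge1-\eta$.
\begin{itemize}
\item All rescaled errors have norm at most $\bar\xi$.
\item No window that starts with rescaled value $E\in[\frac14,2]$ satisfies \eqref{eq:idle}, where the components are numbered so that its starting point is adapted.
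\end{itemize}
We show that, on this event, a rescaled stage that starts with $E\le1$ ends with $E\le\frac12$. Since initially $E\le\sum_iw_i\le1$, induction on the stages then gives $E(U)\le\varepsilon$.

By Lemma~\ref{lem:ascent}, during the stage $f$ never falls more than $\frac1{16}$ below an earlier value. Since $2n\|\Delta\|\le\frac18$, the function $E$ never rises more than $\frac14$ above an earlier value. In particular $E\le2$ throughout the stage. It suffices to show that $E\le\frac14$ at some time.

Number the components so that the first point of the stage is adapted. All later points are then adapted too. Indeed, for heavy $i$, a rotation with $|y|\le\pi/4$ leaves $|U_{ii}|\ge\sqrt{0.97/2}-\sqrt{0.03}>\frac12$. Row $i$ still has an entry of squared modulus at least $0.97$, and this entry must be $U_{ii}$. Lemmas~\ref{lem:ascent} and~\ref{lem:heavygap} now show that each step increases $f$ by at least $\alpha s_e^2|y|^2-3\bar\xi$.

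Suppose that $E>\frac14$ throughout the stage. Then every window has $\sum_ks_{e_k}|y_k|>\rho$. By the Cauchy--Schwarz inequality, the $T'$ windows together increase $f$ by at least
\[
T'\,\frac{\alpha\rho^2}{NT}-\frac1{16}>3 .
\]
But the total increase is at most $1+2n\|\Delta\|<2$. This contradiction proves that $E(U)\le\varepsilon$. The other assertions follow from $|f-f_0|\le n\|\Delta\|$ and \eqref{eq:t}.
\end{proof}

\begin{corollary}\label{cor:jade}
Let $\mathcal C$ be the fourth-order cumulant tensor of a unitary mixture of independent sources with kurtoses $\kappa_i$, scaled so that $\sum_i\kappa_i^2\le1$. Let $\kappa$ be the smallest nonzero $|\kappa_i|$, let $\theta\in(0,\frac12)$, and put $\varepsilon=\kappa^2\theta$. Suppose that an estimate $\widehat{\mathcal C}$ satisfies $\|\widehat{\mathcal C}-\mathcal C\|\le\varepsilon n^{-C_0}/3$.

Apply Algorithm~\ref{alg} to the JADE cost of $\widehat{\mathcal C}$, with any fixed $\alpha$, with $\eta=(\alpha\varepsilon/n)^{C_1}$, and with $S$ as in \eqref{eq:hyp}. The number of sweeps is polynomial in $n$ and $\log(1/(\kappa\theta))$. With probability at least $1-\eta$, every source with $\kappa_i\ne0$ has its own column $u_p$ with $|q_i^\HH u_p|^2\ge1-\theta$.
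\end{corollary}
\begin{proof}
Up to a permutation of entries, $B$ is the Gram matrix of the $n^2\times n^2$ unfolding of $\widehat{\mathcal C}$. Since $\|\mathcal C\|\le1$, the model \eqref{eq:model} holds with $w_i=\kappa_i^2$ and $\|\Delta\|\le3\|\widehat{\mathcal C}-\mathcal C\|$. We apply Theorem~\ref{thm:main}. The columns are distinct because $\theta<\frac12$.
\end{proof}

\subsection{Examples showing the role of the hypotheses}
Convergence of the cyclic algorithm to a saddle point was observed for a different cost function in \cite{LUC19}. In our class, there are nonoptimal points at which every pair of columns is strictly optimal.

\begin{proposition}\label{prop:sharp}
Let $n=2^{11}$, $w_i=1/n$, $\Delta=0$ and $d\in\{2,3\}$. There is an orthogonal matrix $U_*$ with $E(U_*)>9/10$ such that $\ee_1$ is a simple leading eigenvector of $\Gamma_e(U_*)$ for every $e$. Consequently:
\begin{enumerate}
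\item[(i)] exact Jacobi rotations in any order, and Algorithm~\ref{alg} with $\eta=0$, never leave $U_*$;
\item[(ii)] for all sufficiently small $\eta>0$, Algorithm~\ref{alg} started at $U_*$ has $E>\frac12$ during its first $c\log(1/\eta)$ rotations, with probability at least $\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the signed adjacency matrices of the hypercube \cite{Huang19},
\[
A_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_{k}=\begin{bmatrix}A_{k-1}&I\\I&-A_{k-1}\end{bmatrix}.
\]
They satisfy $A_k^2=kI$. Put $U_*=A_{11}/\sqrt{11}$, so that $E(U_*)=1-11^{1-d}>9/10$. Each column has $11$ nonzero entries, and two distinct columns have at most two nonzero rows in common.

For a given pair, at least $18$ rows therefore have $z_i=\pm\ee_1/11$. At most two rows have $z_i=\pm2\ee_2/11$, and the remaining $z_i$ vanish. The matrix \eqref{eq:Gamma0} is thus diagonal. Up to a common positive factor, its first entry is at least $18$, and its other entries are at most $2\cdot2^d\le16$. This proves the first assertion, and also (i), since $\sigma\ge0$.

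The leading eigenvalue is simple uniformly in $\sigma\in[0,2]$. For $U$ near $U_*$ and small $\xi$, one step therefore gives a point $U'$ with $\|U'-U_*\|\le C(\|U-U_*\|+|\xi|)$. With high probability, the first $\log(1/\eta)$ errors have norm at most $\sqrt\eta$. Iterating the inequality proves (ii).
\end{proof}

\begin{remark}
Riemannian gradient ascent with bounded step sizes has no polylogarithmic bound that is uniform in the weights. Take $d=2$ and $w=(\frac12,8\varepsilon,8\varepsilon)$ with $\varepsilon\le1/32$. Start from the rotation through $\pi/8$ in the plane $(2,3)$, where $E=4\varepsilon$. The iterates remain rotations in this plane, and the gradient has norm $O(\varepsilon)$. The angle must change by a fixed amount before $E\le\varepsilon$, which takes at least $c/\varepsilon$ iterations.
\end{remark}

\section{Discussion}
We have shown that cyclic Jacobi sweeps, with a safeguard on nearly double eigenvalues and arbitrarily small random errors, approach the global maximum of nearly diagonalizable JADE-type costs in polynomial time. No assumption is made on the starting point, the ordering, or the spread of the weights. Proposition~\ref{prop:det} does not use the structure of the unitary group, and may be useful for other cyclic block methods.

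The degree of the polynomial in \eqref{eq:count} is very large. We did not try to reduce it, and the bound does not explain the handful of sweeps seen in practice. The analysis is in exact arithmetic with independent Gaussian errors, and we make no claim about deterministic rounding.

By Proposition~\ref{prop:sharp}, some perturbation is necessary when the starting point is arbitrary. We do not know whether a random starting point alone gives a polynomial bound. Nor do we know whether the safeguard can be removed. It may act at an arbitrarily small inverse polynomial threshold, but our bound is polynomial in $1/\alpha$.

Finally, the model \eqref{eq:model} does not contain general commuting families of matrices, or the sum of squared diagonal entries of a single tensor \cite{Comon94}. Extending the proof to another class would require analogues of the estimates in Sections~\ref{sec:metric} and~\ref{sec:ascent}.

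\end{document}
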